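# Feature Norms and the Limits of Near-Purity Screening in Softmax Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which property of the category features makes the purity of a softmax mixture visible. For rotation-invariant features $X\in\mathbb R^L$, the answer is the standard deviation $\tau$ of $\|X\|^2/L$. With $N$ observations and at most $K$ atoms, the smallest level at which the trace of the latent covariance can be screened is of order

$$
\frac{\sqrt L}{N}+\frac1{\sqrt N}\min\Big\{\frac1\tau,\ \frac{K\sqrt L}{\log^2(eK)}\Big\}.
$$

Our upper and lower bounds match up to constants when the number of categories is at least of order $N^2$ and either $K\le L/4$ or $\tau\ge L^{-3/2}\log^2L$. The features need not have a density.

If the norms vary by a constant factor, order $\sqrt L$ observations suffice for every $K$. Gaussian features require order $L$. Normalizing the features raises the requirement to $K^2L/\log^4(eK)$, while a test of exact purity then needs only $KL$. Without a bound on $K$, purity is not identifiable for any set of features of equal norm.

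## 1 Introduction

Let $X_1,\ldots,X_p\in\mathbb R^L$ be observed features, drawn independently from a law $\mu$. Let $G$ be a finitely supported probability measure on the unit ball $\mathcal B$. The corresponding **softmax mixture** is

$$
\pi(X_j)=\int A_\theta(X_j)\,dG(\theta),\qquad 
A_\theta(X_j)=\frac{\exp(\theta^\top X_j)}{\sum_{l=1}^p\exp(\theta^\top X_l)} .
$$

Given the features, we observe $N$ independent draws from $\pi$. We write $\mathcal G_K$ for the mixing measures with at most $K$ atoms, where $K\ge2$.

Bing, Bunea, Wegkamp and Wu (2026), henceforth BBWW, call $G$ *$\varepsilon$-pure* if one atom has weight at least $1-\varepsilon$. They screen for this property through

$$
S(G)=\min_{v}\int\|\theta-v\|^2dG=\frac12\iint\|\theta-\theta'\|^2\,dG\,dG ,
$$

the trace of the covariance of $G$. By their Proposition 1, small $S(G)$ and small $\varepsilon$ are equivalent up to factors given by the distances between atoms. We formalize their screening task as follows.

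**Definition 1.** A possibly randomized test *screens at level $s$, with gap $\kappa>1$ and error $\delta$*, if it accepts with probability at least $1-\delta$ whenever $S(G)\le s/\kappa$, and rejects with probability at least $1-\delta$ whenever $S(G)\ge s$. Probabilities are over the features and the sample, for fixed $G$. The case $\kappa=\infty$ is *homogeneity testing*.

BBWW obtain a parametric rate that does not involve $K$, assuming that $\mu$ has a smooth positive density. We determine where this independence of $K$ comes from, and what happens when it fails. The question matters because embeddings are often normalized to a common length before a softmax is applied.

### 1.1 Main contributions and related work

**The optimal screening rate.** For $X\sim\mu$, put $W=\|X\|^2/L$, $\tau^2=\operatorname{Var}(W)$ and

$$
\rho_K(n)=\frac{\sqrt L}{n}+\frac1{\sqrt n}\min\Big\{\frac1\tau,\ \frac{K\sqrt L}{\log^2(eK)}\Big\}. \tag{1.1}
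$$

Theorems 2 and 3 construct tests that attain $\rho_K(N\wedge p)$, provided $K\le L/4$ or $\tau\ge L^{-3/2}\log^2L$. Theorem 4 gives the lower bound $\rho_K(N)$ for every $K$ and every $\mu$ in our class, when $p\gtrsim N^2$. The table lists the resulting levels, in the range where they are below one.

| Features | Order of $\tau$ | Optimal level |
|---|---|---|
| Gaussian scale mixture, with a fixed nondegenerate scale bounded away from $0$ and $\infty$ | $1$ | $N^{-1/2}+\sqrt L/N$ |
| Gaussian | $L^{-1/2}$ | $\sqrt{L/N}$ |
| Uniform on a ball | $L^{-1}$ | $\sqrt{L/N}\,\min\{\sqrt L,\ K/\log^2(eK)\}$ |
| Uniform on a sphere, $K\le L/4$ | $0$ | $\sqrt{L/N}\,K/\log^2(eK)$ |

The closest earlier result is Theorem 4 of BBWW. It estimates $S(G)$ itself, allows asymmetric $\mu$, and holds on a feature event common to all $G$. It has no accompanying lower bound and excludes the last two rows. For Gaussian features its explicit form is at least of order $L^2/\sqrt N$, and it is informative only if $p\ge e^{c\sqrt L}$.

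**A criterion based on two shells.** Our first test compares the frequencies of long and short features with the mean of the short ones. That mixing produces overdispersion is classical (Neyman and Scott, 1966; Shaked, 1980). Proposition 1 gives a version with constants free of $L$ and $K$, which can be used when $N\ll L$. The term $\sqrt L/N$ is the scale familiar from testing uniformity on spheres (Cutting, Paindaveine and Verdebout, 2017).

**Normalized features.** When $\tau=0$, the second moment of the sample determines the latent second moment only up to a multiple of the identity. A similar loss occurs in sphericity testing with unknown variance (Onatski, Moreira and Hallin, 2013). We recover the missing trace from the traces of higher powers.

Polynomial approximation and the dual method of moment matching are due to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), and our priors adapt a construction of Wu and Yang (2019). Related methods for spectra appear in Kong and Valiant (2017) and Bakshi, Singh and Tan (2026). Closest to this part is Thépaut and Verzelen (2021), who gain a logarithmic factor in estimating the nuclear norm of a matrix in Gaussian noise. Our problem has an unknown center, non-Gaussian noise, and competing information in the norms.

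**Screening versus homogeneity testing.** BBWW stress that these are different problems. Theorem 5 measures the difference: for homogeneity testing, $K/\log^2(eK)$ in (1.1) becomes $\sqrt K$. The two rates agree for Gaussian features and differ by a power of $K$ for normalized ones.

*Notation.* Vector norms are Euclidean, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are the usual matrix norms, and $\|\cdot\|_q$ is the $L^q$ norm. Constants $c,C$, and those implicit in $\asymp$, depend only on the constant $B$ below. Further dependence is shown by subscripts. We write $\xi=O_P(r)$ if $\mathbb P(|\xi|>C_\delta r)\le\delta$ for every $\delta$, once the sample size exceeds $C_\delta$. Throughout, $s\le1$ and $n_*=N\wedge p$.

## 2 Screening for near-purity

### 2.1 Preliminaries

**Assumption 1.** For some $B\ge1$:

(a) $\mu$ is rotation invariant, $\mathbb EW=1$, and $\mathbb Ee^{\theta^\top X}\le e^{B\|\theta\|^2}$ for all $\theta$;

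(b) $\|W-1\|_4\le B\tau$ and $\mathbb EW^{-1}\le B$.

Moreover, $L$ exceeds a constant $L_0$ that depends only on $B$.

After scaling, the four examples above satisfy this assumption with $B$ independent of $L$. The law of $W$ may be discrete. Part (a) implies $\tau\le C$. Our tests depend on $\mu$ only through $B$ and $\tau$.

If $u$ is uniform on the unit sphere, then $\mathbb Ee^{y^\top u}=\Phi(\|y\|^2/L)$, where

$$
\Phi(z)=\sum_{j\ge0}\frac{(z/2)^j}{j!}\prod_{i=0}^{j-1}\Big(1+\frac{2i}L\Big)^{-1}.
$$

On $[0,\infty)$ we have $0\le\Phi'\le\Phi/2$ and $\Phi''\ge1/12$. As $L\to\infty$, $\Phi(z)\to e^{z/2}$ locally uniformly on $\mathbb C$. Define

$$
m(t)=\mathbb E\Phi(Wt),\qquad f_\theta(x)=\frac{e^{\theta^\top x}}{m(\|\theta\|^2)},\qquad F_G=\int f_\theta\,dG,\qquad E_G\phi=\mathbb E[F_G(X)\phi(X)].
$$

Thus $F_G\,\mu$ is the limiting law of one observation as $p\to\infty$. Assumption 1(a) gives $\|F_G\|_q\le C_q$. Since $m$ has nonnegative Taylor coefficients, it also gives $m,m',m''\le C$ on $[0,16]$.

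### 2.2 The two-shell criterion

Let $I$ and $J$ be intervals, with $I$ to the left of $J$, and abbreviate $1\{W\in I\}$ to $1_I$. Set $m_I(t)=\mathbb E[1_I\Phi(Wt)]$, and define $m_J$ likewise. For $t\in[0,1]$, put

$$
g(t)=\frac{m_J(t)}{m_I(t)},\qquad a(t)=\frac{2m_I'(t)}{m_I(t)},\qquad h(t)=t\,a(t)^2 .
$$

Consider the odds of the outer shell and the mean of the inner shell,

$$
R=\frac{E_G1_J}{E_G1_I},\qquad v=\frac{E_G[1_IX]}{E_G1_I}.
$$

If $G=\delta_\theta$, then $R=g(\|\theta\|^2)$ and $\|v\|^2=h(\|\theta\|^2)$. Our criterion is the discrepancy between these two measurements of $\|\theta\|^2$:

$$
D(G)=\tau^{-1}\big\{R-g\circ h^{-1}(\|v\|^2)\big\}.
$$

**Proposition 1.** *Suppose that Assumption 1 holds and $\tau>0$. There are $c_*,c_0,C_0>0$, depending only on $B$, and a family of at most $C$ intervals, determined by $B$ and $\tau$, with the following properties.*

1. *Two intervals of the family are at distance at least $\tau/2$, and each contains $W$ with probability at least $2c_*$.*
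2. *For any two intervals $I<J$ of the family at distance at least $\tau/2$, each with probability at least $c_*$, the criterion is well defined and*
$$c_0S(G)\le D(G)\le C_0S(G)\qquad\text{for all }G.$$

Only a ratio of frequencies and the squared length of a mean have to be estimated, which leads to the next result.

**Theorem 2.** *Suppose that Assumption 1 holds, $\tau>0$ and $n_*\ge C_\delta$. There is a statistic $\widehat D$ such that, for every $G$, with probability at least $1-\delta$,*

$$
c_0S(G)-e_*\le\widehat D\le C_0S(G)+e_*,\qquad e_*=C_\delta\Big(\frac{\sqrt L}{n_*}+\frac1{\tau\sqrt{n_*}}\Big).
$$

*Hence, for any number of atoms, rejecting when $\widehat D>c_0s/2$ screens at every level $s\ge4e_*/c_0$, with gap $4C_0/c_0$ and error $\delta$.*

### 2.3 Screening without variation in the norms

When $\tau$ is small, a bound on $K$ can take its place.

**Theorem 3.** *Suppose that Assumption 1 holds and $K\le L/4$. There is $\kappa_0$, depending only on $B$, such that screening over $\mathcal G_K$ with gap $\kappa_0$ and error $\delta$ is possible at every level*

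$$
s\ge C_\delta\,\frac{K}{\log^2(eK)}\sqrt{\frac L{n_*}} .
$$

The test first finds a subspace outside of which all latent eigenvalues are $O(\sqrt{L/n_*})$. Dispersion inside the subspace is measured by a linear statistic. Dispersion outside it is measured by an unbiased estimator of the trace of a Chebyshev polynomial of degree $O(\log K)$. The proofs for this section are in Appendix A.

## 3 Lower bounds

The next theorem holds for each individual feature law, even if that law is known. It is proved in Appendix B.

**Theorem 4.** *Suppose that Assumption 1 holds. For every $\kappa>1$ and $\delta<1/2$ there is $c=c_{\kappa,\delta}>0$ with the following property. If $K\ge2$, $p\ge N^2/c$ and $s\le c\,\{1\wedge\rho_K(N)\}$, then no test screens over $\mathcal G_K$ at level $s$ with gap $\kappa$ and error $\delta$.*

**Remark 1** (The two sources of information). In the range where the bounds match, the number of observations needed at a small level $s$ is of order

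$$
\frac{\sqrt L}{s}+\frac1{s^2}\min\Big\{\frac1{\tau^2},\ \frac{K^2L}{\log^4(eK)}\Big\}.
$$

A unit atom of weight $s/K$ creates a covariance spike of order $s/K$. This reaches the spectral noise level $\sqrt{L/N}$ when $N\asymp K^2L/s^2$. Up to logarithms, a screening procedure therefore either uses the norms or needs a sample large enough to resolve individual atoms.

**Remark 2** (Scope). We do not claim optimality when $p\ll N^2$. The rate also remains undetermined when both $K>L/4$ and $\tau\ll L^{-3/2}\log^2L$.

## 4 Homogeneity testing and arbitrary designs

Define

$$
\rho_K^0(n)=\frac{\sqrt L}n+\frac1{\sqrt n}\min\Big\{\frac1\tau,\sqrt{KL}\Big\}.
$$

**Theorem 5.** *Suppose that Assumption 1 holds and $\delta<1/2$. If $K\le L/4$ or $\tau\ge1/L$, homogeneity testing over $\mathcal G_K$ with error $\delta$ is possible for $s\ge C_\delta\rho^0_K(n_*)$. For every $K\ge2$, it is impossible if $p\ge N^2/c_\delta$ and $s\le c_\delta\{1\wedge\rho_K^0(N)\}$.*

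When $K$ is unrestricted, variation of the norms is necessary for every design, symmetric or not.

**Proposition 6.** *Let $x_1,\ldots,x_p$ be arbitrary features with $w_j=\|x_j\|^2/L\le B$, and let $\|\theta_0\|+\sqrt r\le1$. Let $\tau_0^2$ be the variance of $w_j$ under $A_{\theta_0}$. There is $G\in\mathcal G_{p+L}$ whose mixture $\pi$ satisfies*

$$
S(G)\ge r(1-B/L),\qquad \chi^2(\pi,A_{\theta_0})\le e^{B}r^2\tau_0^2 .
$$

*In particular, $\pi=A_{\theta_0}$ if all features have the same norm.*

Both results are proved in Appendix C. For equal norms, taking $\theta_0=0$ and $r=1$ shows that an exactly pure mixture coincides with one whose $S(G)$ is almost the largest possible. This holds however large $p$ is.

**Remark 3** (Log-concave features). Klartag and Lehec (2025, Theorem 1.1) prove that $\operatorname{Var}\|X\|^2\le CL$ for every isotropic log-concave $X$. For such features and $\theta_0=0$, we get $\tau_0=O_P(L^{-1/2})$. Suppose that $\max_jw_j\le B\le L/2$. By Proposition 6, a test that is valid for all $G$, conditionally on the features, then cannot screen below a constant multiple of $1\wedge\sqrt{L/N}$. In this sense no isotropic log-concave law improves on the Gaussian.

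## A Proofs of the results in Section 2

### A.1 Proof of Proposition 1

*Step 1: the intervals.* Let $W'$ be an independent copy of $W$, and put $Z=(W-W')/\tau$. Then $\mathbb EZ^2=2$ and $\mathbb EZ^4\le16B^4$. Symmetry and the Paley–Zygmund inequality give $\mathbb P(Z\ge1)\ge1/(32B^4)$.

By Markov's inequality, there is $C_*$ such that the interval

$$\mathcal W=\{w:\ w\ge1/C_*,\ |w-1|\le C_*\tau\}$$

misses $W$ with probability at most $1/(128B^4)$. Partition $\mathcal W$ into at most $2C_*/\eta+1$ intervals of length at most $\eta\tau$, where $\eta\le1/4$ is a small constant chosen below. With probability at least $1/(64B^4)$, both $W$ and $W'$ lie in $\mathcal W$ and $W\ge W'+\tau$. Part 1 follows by the pigeonhole principle.

In Steps 2 and 3, the constants do not depend on $\eta$, and $L_0$ is taken large in terms of $\eta$.

*Step 2: the mean map.* Fix $w_0\in I$, so that $w_0\asymp1$. Uniformly over complex $|t|\le2$,

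$$m_I(t)/\mathbb P(W\in I)=e^{w_0t/2}+O(\eta).$$

Cauchy's estimates give $a=w_0+O(\eta)$ and $a',a''=O(\eta)$ on $[0,1]$. Hence

$$h'=w_0^2+O(\eta),\qquad h''=O(\eta).$$

The map $\Psi(\theta)=a(\|\theta\|^2)\,\theta$ has Jacobian $w_0\mathrm{Id}+O(\eta)$. For small $\eta$, it maps $\mathcal B$ onto a ball and satisfies

$$
\|\Psi(\theta)-\Psi(\theta')\|\asymp\|\theta-\theta'\|. \tag{A.1}
$$

*Step 3: the odds.* Let $\ell=\log\Phi$. On $[0,\max\mathcal W]$ we have $\ell'=\frac12+O(\eta)$ and $\ell'',\ell'''=O(\eta)$. Let $\mathbb E_{I,t}$ refer to the law of $W$ reweighted by $1_I\Phi(Wt)$. Then

$$
(\log m_I)'=\mathbb E_{I,t}[W\ell'(Wt)],\qquad
(\log m_I)''=\operatorname{Var}_{I,t}[W\ell'(Wt)]+\mathbb E_{I,t}[W^2\ell''(Wt)],
$$

and likewise for $J$.

As functions of $w$, the quantities $w\ell'(wt)$ and $w^2\ell''(wt)$ have derivatives $\frac12+O(\eta)$ and $O(\eta)$. Points of $J$ exceed points of $I$ by an amount between $\tau/2$ and $2C_*\tau$, and both variances are at most $\eta^2\tau^2$. Therefore $(\log g)'\asymp\tau$ and $(\log g)''=O(\eta\tau)$, so that

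$$-C\eta\le g''/g'\le C.$$

For $H=g\circ h^{-1}$ we have $H'=g'/h'$ and $H''/H'=(g''/g'-h''/h')/h'$. Thus $-C\eta\le H''/H'\le C$.

*Step 4: convexity.* Fix $\eta$ small enough. Since both intervals have probability at least $c_*$, we have $g\asymp1$ and $H'\asymp\tau$. The Hessian of $y\mapsto H(\|y\|^2)$ has eigenvalues $2H'$ and $2H'(1+2\|y\|^2H''/H')$. Both are of order $\tau$ on $\Psi(\mathcal B)$.

Let $G_I$ be the probability measure proportional to $(m_I/m)(\|\theta\|^2)\,dG$. Then $dG_I/dG\asymp1$. Differentiating $\mathbb E[1_Ie^{\theta^\top X}]=m_I(\|\theta\|^2)$ shows that

$$
v=\int\Psi\,dG_I,\qquad R=\int H(\|\Psi\|^2)\,dG_I . \tag{A.2}
$$

Taylor's formula at $v$ and (A.1) now give

$$
D(G)\asymp\int\|\Psi-v\|^2dG_I=\frac12\iint\|\Psi(\theta)-\Psi(\theta')\|^2dG_I\,dG_I\asymp S(G).\qquad\square
$$

When $\tau=0$ we take $I=\{1\}$. Then (A.1) and the formula for $v$ in (A.2) remain valid.

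### A.2 Two auxiliary lemmas

The *independent model* with parameter $n$ consists of i.i.d. pairs $(X_j,N_j)$, $j\le p$, where $X_j\sim\mu$ and $N_j\mid X_j\sim\mathrm{Poisson}(nF_G(X_j)/p)$.

**Lemma 7.** *If $n\le N/2$, the independent model can be simulated from the data, without knowledge of $G$ or $\mu$, up to total variation $1/n+C\sqrt{n/p}$.*

*Proof.* Keep a $\mathrm{Poisson}(n)$ number of observations. This number exceeds $N$ with probability at most $1/n$.

Write $G=\sum_k\alpha_k\delta_{\theta_k}$ and $Z_\theta=p^{-1}\sum_jf_\theta(X_j)$. Given the features, the counts of category $j$ coming from atom $k$ are independent Poisson variables with means $n\alpha_kA_{\theta_k}(X_j)$. In the independent model these means are multiplied by $Z_{\theta_k}$. The squared Hellinger distance between the two arrays is at most $n\sum_k\alpha_k(\sqrt{Z_{\theta_k}}-1)^2$, whose expectation is at most $Cn/p$. $\square$

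For all upper bounds we work in the independent model, with $n=c_\delta n_*$. Split the categories into three groups of size $\lfloor p/3\rfloor$. We estimate $E_G\phi$ by averaging the unbiased terms $(p/n)N_j\phi(X_j)$ over a group. Since $\mathbb E[N_j^2\mid X_j]\le(n/p)(F_G+F_G^2)$, Cauchy–Schwarz gives

$$
\mathbb E\{(p/n)N_j\phi(X_j)\}^2\le C(p/n)\|\phi\|_4^2 . \tag{A.3}
$$

A group average therefore has error $O_P(\|\phi\|_4/\sqrt n)$.

**Lemma 8.** *Let $\phi$ take values in a Euclidean space $\mathcal H$ and satisfy $\|\langle\phi,y\rangle\|_4\le C\|y\|$ for all $y\in\mathcal H$. Let $\Theta=E_G\phi$, and let $P$ be a polynomial of degree $k\le p/12$ on $\mathcal H$. One group yields an unbiased estimator $\widehat P$ of $P(\Theta)$ with*

$$
\operatorname{Var}\widehat P\le\sigma^2\,\mathbb E\|\nabla P(\Theta+\sigma Z)\|^2,\qquad\sigma^2=C/n,
$$

*where $Z$ has independent standard complex Gaussian coordinates. In particular, $\|\Theta\|^2$ can be estimated with error $O_P(\|\Theta\|/\sqrt n+\sqrt{\dim\mathcal H}/n)$.*

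*Proof.* Form $2k$ equal batches. By (A.3), their averages $\xi_i=\Theta+e_i$ are i.i.d. with covariance at most $k\sigma^2\,\mathrm{Id}$. Write each homogeneous part of $P$ as a symmetric multilinear form, and average it over tuples of distinct $\xi_i$. With $(2k)_r$ denoting a falling factorial, expansion around $\Theta$ gives

$$
\widehat P-P(\Theta)=\sum_{r=1}^k\frac1{(2k)_r}\sum_{i_1<\cdots<i_r}\nabla^rP(\Theta)[e_{i_1},\ldots,e_{i_r}].
$$

The summands are centered and orthogonal, and $(2k)_r\ge k^r$. Hence

$$
\operatorname{Var}\widehat P\le\sum_{r\ge1}\frac{\sigma^{2r}}{r!}\|\nabla^rP(\Theta)\|_F^2\le\sigma^2\sum_{r\ge0}\frac{\sigma^{2r}}{r!}\|\nabla^{r+1}P(\Theta)\|_F^2 .
$$

The monomials $Z^\beta$ are orthogonal, with $\mathbb E|Z^\beta|^2=\beta!$. So the last sum equals $\mathbb E\|\nabla P(\Theta+\sigma Z)\|^2$. $\square$

### A.3 Proof of Theorem 2

Using group 1, choose among the pairs at distance at least $\tau/2$ the one whose smaller empirical feature mass is largest. With probability at least $1-C/p$, part 2 of Proposition 1 applies to this pair. We condition on it.

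Using the features of group 2, replace $m_I$ and $m_J$ by empirical averages. Expanding $\Phi$ in its series and using that $\mathcal W$ is bounded, we obtain

$$
\mathbb E\sup_{t\in[0,1]}\big(|\widehat m_I-m_I|+|\widehat m_I'-m_I'|\big)\le\sum_{j\ge0}\frac{(1+j)C^{j+1}}{j!\sqrt p}\le\frac C{\sqrt p},
$$

and likewise for $J$. The plug-in functions $\widehat g,\widehat h,\widehat\Psi$ therefore have uniform error $O_P(p^{-1/2})$.

Using group 3, estimate $E_G1_I$ and $E_G1_J$ by averages, and estimate $\|E_G[1_IX]\|^2$ by Lemma 8. Since $E_G1_I\asymp1$ and $\|v\|\le C$, taking ratios gives

$$
\widehat R=R+O_P(n^{-1/2}),\qquad \widehat z=\|v\|^2+O_P(n^{-1/2}+\sqrt L/n).
$$

Let $\widehat t\in[0,1]$ minimize $|\widehat h(t)-\widehat z|$, and set $\widehat D=\{\widehat R-\widehat g(\widehat t)\}/\tau$. As $h'\asymp1$,

$$|\widehat t-h^{-1}(\|v\|^2)|=O_P(n^{-1/2}+\sqrt L/n).$$

Since $|g'|\le C\tau\le C$, we conclude that $\widehat D-D(G)=O_P(\tau^{-1}n^{-1/2}+\sqrt L/n)$. Proposition 1 completes the proof. $\square$

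### A.4 Proof of Theorem 3

Choose $I$ as above. The condition on $s\le1$ implies $n\ge CL$.

For symmetric traceless $M$, we have $\|1_IX^\top MX\|_8\le C\|M\|_F$. To see this, write a standard Gaussian vector as $y=\|y\|u$. Then

$$L^8\,\mathbb E(u^\top Mu)^8\le\mathbb E(y^\top My)^8\le C\|M\|_F^8,$$

and $W$ is bounded on $I$. Fix $\vartheta\in\mathcal B$. Hölder's inequality, and two differentiations of $m_I(\|\theta\|^2)$, show that $\phi_{\vartheta,M}(x)=1_Ie^{-\vartheta^\top x}x^\top Mx$ satisfies

$$
\|\phi_{\vartheta,M}\|_4\le C\|M\|_F,\qquad
E_G\phi_{\vartheta,M}=\int\omega_\vartheta(\theta)\,(\theta-\vartheta)^\top M(\theta-\vartheta)\,dG, \tag{A.4}
$$

where $\omega_\vartheta(\theta)=4m_I''(\|\theta-\vartheta\|^2)/m(\|\theta\|^2)\asymp1$.

*Step 1: the center.* Group 2 gives an estimator $\widehat v$ with $\|\widehat v-v\|=O_P(\sqrt{L/n})$. Let $\widehat\theta$ minimize $\|\widehat\Psi(\theta)-\widehat v\|$ over $\mathcal B$. Since $v\in\Psi(\mathcal B)$, we have $\|\Psi(\widehat\theta)-v\|=O_P(\sqrt{L/n})$. By (A.1) and (A.2),

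$$
S(G)\le\int\|\theta-\widehat\theta\|^2dG\le CS(G)+O_P(L/n). \tag{A.5}
$$

*Step 2: the subspace.* We have $E_G[1_IXX^\top]=\beta\,\mathrm{Id}+\Gamma_0$, where $\beta$ is a scalar and $\Gamma_0=\int\omega_0\,\theta\theta^\top dG$ has rank at most $K$. Put $b=\sqrt{n/L}$, and let $\widehat\Sigma$ be the average of $(p/n)(N_j\wedge b)1_IX_jX_j^\top$ over group 2.

For a unit vector $u$ and an integer $r\ge2$, Cauchy–Schwarz and sub-Gaussianity give

$$
\mathbb E\{(N_j\wedge b)(u^\top X_j)^2\}^r\le(n/p)\,b^{r-2}C^rr!.
$$

By Bernstein's inequality, $u^\top\widehat\Sigma u$ is within $C(\sqrt{x/n}+bx/n)$ of its mean with probability at least $1-2e^{-x}$. Its bias is at most $C/b$, because $(N_j-b)_+\le N_j^2/b$. A union bound over a $1/4$-net of size $9^L$ gives, with probability at least $1-\delta/10$,

$$
\|\widehat\Sigma-\beta\,\mathrm{Id}-\Gamma_0\|_{\rm op}\le\lambda/2,\qquad\lambda:=C'_\delta\sqrt{L/n},\qquad C'_\delta\ge1 .
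$$

Let $V$ be a subspace of dimension $K+1$ that contains $\widehat\theta$ and the top $K$ eigenvectors of $\widehat\Sigma$. Let $\Pi$ project onto $V^\perp$, which has dimension $d=L-K-1\ge2K$. By Weyl's inequality, the $(K+1)$th eigenvalue of $\widehat\Sigma$ is at most $\beta+\lambda/2$. Hence $\Gamma=\Pi\Gamma_0\Pi$ satisfies $0\preceq\Gamma\preceq\lambda\Pi$.

We now condition on group 2, and define

$$
S_\perp=\int\|\Pi\theta\|^2dG,\qquad S_\parallel=\int\|(\mathrm{Id}-\Pi)\theta-\widehat\theta\|^2dG,\qquad\gamma=\operatorname{tr}\Gamma\asymp S_\perp .
$$

The integral in (A.5) equals $S_\parallel+S_\perp$.

*Step 3: dispersion inside $V$.* Take $M=\mathrm{Id}-\Pi-\frac{K+1}d\Pi$, and set $U=E_G\phi_{\widehat\theta,M}$. By (A.4),

$$cS_\parallel-CS_\perp\le U\le CS_\parallel.$$

The average over group 3 satisfies $\widehat U=U+O_P(\sqrt{L/n})$.

*Step 4: dispersion outside $V$.* Put $s'=c_1s$, where $c_1$ is fixed in Step 5. Let $k$ be the smallest positive integer with $K\lambda/k^2\le s'$. With $T_k$ the Chebyshev polynomial, set

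$$
Q(x)=\frac{\lambda}{2k^2}\{T_k(1-2x/\lambda)-1\}.
$$

On $[0,\lambda]$ we have $-\lambda/k^2\le Q\le0$. For $y\ge0$, we have $1+k^2y\le T_k(1+y)\le\cosh(k\sqrt{2y})$. Therefore $Q(x)\ge|x|$ for $x\le0$, and $Q(x)\le2|x|$ for $-\lambda/k^2\le x\le0$.

Let $\mathcal H$ be the space of traceless symmetric operators on $V^\perp$, let $\Theta=\Gamma-(\gamma/d)\Pi$, and let $P(\Theta)=\operatorname{tr}Q(\Theta)$. The eigenvalues of $\Theta$ lie in $[-\gamma/d,\lambda]$. At most $K$ of them are positive, and at least $d/2$ equal $-\gamma/d$. Thus

$$
P(\Theta)\ge\gamma/2-s',\qquad\text{and}\qquad P(\Theta)\le2\gamma\ \text{ if }\gamma\le s'/4 . \tag{A.6}
$$

For the second claim, minimality of $k$ gives $d\lambda/k^2\ge s'/2$ when $k\ge2$, while $P(\Theta)=0$ when $k=1$.

By (A.4) with $\vartheta=0$, Lemma 8 applies to the projection of $1_Ixx^\top$ onto $\mathcal H$, whose mean is $\Theta$. Let $\widehat P$ be the resulting estimator from group 3. The gradient $\nabla P(M)$ is the traceless part of $Q'(M)$, and the absolute coefficients of $T_k$ sum to at most $3^k$. So, also for complex $M$,

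$$
\|\nabla P(M)\|_F\le\sqrt L\;3^k\,(1+2\|M\|_{\rm op}/\lambda)^k .
$$

The Gaussian matrix $Z$ satisfies $\mathbb E\|Z\|_{\rm op}^{2k}\le(CL)^k$ for $k\le L$. As $\|\Theta\|_{\rm op}\le\lambda$ and $\sigma\sqrt L\le C\lambda$, Lemma 8 gives $\operatorname{Var}\widehat P\le C^k\lambda^2$.

Define $\epsilon$ by $K\lambda/\log^2(eK)=\epsilon^2s'$. It can be made arbitrarily small by enlarging the constant in the theorem. Since $k\le1+\epsilon\log(eK)$, we have $k\le L$, and the standard deviation of $\widehat P$ is at most $C\lambda\sqrt K\le C\epsilon^2s'$.

*Step 5: the test.* Reject if $\max(\widehat U,\widehat P)>s'$. Note that $L/n\le\sqrt{L/n}\le C\epsilon^2s'$. For small $\epsilon$, both estimation errors are therefore below $s'/2$ with probability at least $1-\delta/10$.

Suppose that $S(G)\ge s$. If $\gamma\ge6s'$, then $P(\Theta)\ge2s'$ by (A.6). Otherwise $S_\perp\le Cs'$, and $U\ge cs-Cs'\ge2s'$ for a small constant $c_1$. In both cases the test rejects.

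Suppose that $S(G)\le s/\kappa_0$. For large $\kappa_0$ and small $\epsilon$, (A.5) gives $U\le s'/2$ and $\gamma\le s'/4$. Then $P(\Theta)\le s'/2$ by (A.6), and the test accepts. $\square$

## B Proof of Theorem 4

### B.1 Reduction to a Poisson process

**Lemma 9.** *If $p\ge N^2$, the data can be simulated from $N$ i.i.d. draws from $F_G\mu$, without knowledge of $G$, up to total variation $CN/\sqrt p$.*

*Proof.* Place the draws at $N$ distinct random positions, declare these categories observed, and fill the other positions from $\mu$. Adjoin the latent atoms $\theta_1,\ldots,\theta_N$ of the observations. The density of the true law relative to the simulated one is

$$
\frac{(p)_N}{p^N}\prod_{i}Z_{\theta_i}^{-1}\ \ge\ 1-\frac{N^2}{p}-\sum_i|Z_{\theta_i}-1| .
$$

Under the simulated law, $\mathbb E|Z_{\theta_i}-1|\le C(N/p+p^{-1/2})$. The total variation is the expected positive part of one minus this density. $\square$

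A Poisson process of intensity $nF_G\mu$, with $n=C_\delta N$, contains $N$ such draws except with arbitrarily small probability. It therefore suffices to find priors, concentrated on the two hypotheses, under which the laws of this process are close in total variation.

Let $\Lambda_f$ be the likelihood ratio of the intensity $f\nu$ against the intensity $\nu$. We use the standard identity

$$
\mathbb E_\nu[\Lambda_f\Lambda_{f'}]=\exp\int(f-1)(f'-1)\,d\nu. \tag{B.1}
$$

Below, $u,u',u_i,u_i'$ are independent uniform unit vectors and $t=u^\top u'$. Then $\mathbb Ee^{xt}\le e^{x^2/(2L)}$ and $\mathbb Et^{2j}\le j!\,(2/L)^j$.

### B.2 Levels $s\le c\sqrt L/n$

Take $G=\delta_{\sqrt su}$ under the null. Under the alternative, take $G=\frac12(\delta_{\sqrt su}+\delta_{-\sqrt su})$, for which $S(G)=s$. We compare both priors with the intensity $nF_0\mu$, where $F_0=\mathbb E_uf_{\sqrt su}=\Phi(sW)/m(s)$.

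By (B.1), the second moment of the null mixture is $\mathbb Ee^{n\psi(t)}$, where

$$
\psi(t)=\frac1{m(s)}\,\mathbb E\frac{\Phi(2s(1+t)W)}{\Phi(sW)}-1 .
$$

We have $\mathbb E\psi(t)=\mathbb EF_0-1=0$ and $0\le\psi'\le2s\,m'(4)$. Symmetrization with an independent copy $t'$ gives

$$
\mathbb Ee^{n\psi(t)}\le\mathbb E\cosh\{Cns(t-t')\}\le\exp(Cn^2s^2/L).
$$

For the alternative, $\psi$ is replaced by its even part, which obeys the same bound. Both $\chi^2$ divergences are small when $c$ is small.

### B.3 Levels $s\le c\,n^{-1/2}\min\{\tau^{-1},\sqrt{KL}\}$

For $r\le1$, put $\varphi_u=\frac12(f_{\sqrt ru}+f_{-\sqrt ru})-1$. Then

$$
\psi_r(t):=\int\varphi_u\varphi_{u'}\,d\mu=\frac{m(2r+2rt)+m(2r-2rt)}{2m(r)^2}-1 .
$$

Its mean is $\bar\psi_r=\operatorname{Var}\{\Phi(rW)\}/m(r)^2$. We claim that

$$
\bar\psi_r\le Cr^2\tau^2,\qquad|\psi_r(t)-\bar\psi_r|\le Cr^2(t^2+1/L). \tag{B.2}
$$

The first bound follows from Cauchy–Schwarz and Assumption 1(b), because

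$$|\Phi(rW)-\Phi(r)|\le r|W-1|\{\Phi(W)+\Phi(1)\},\qquad\mathbb E\Phi(W)^4\le m(16).$$

The second follows from $|\psi_r(t)-\psi_r(0)|\le Cr^2t^2$.

Take $r=s$ and $q=\lfloor K/2\rfloor$. The null is $\delta_0$. Under the alternative, $G$ is uniform on $\pm\sqrt su_1,\ldots,\pm\sqrt su_q$, so that $S(G)=s$. By (B.2), we may write $\psi_s-\bar\psi_s=(Cs^2/L)\,\varrho$ with $\mathbb E\varrho(t)=0$ and $\mathbb Ee^{|\varrho(t)|}\le2$. Then (B.1) gives

$$
1+\chi^2=e^{n\bar\psi_s}\,\mathbb E_{u'}\big(\mathbb E_ue^{\epsilon Z}\big)^q,\qquad Z=\frac1q\sum_{l\le q}\varrho(u^\top u'_l),\qquad\epsilon=\frac{Cns^2}{Lq}.
$$

For all values of the $u_l'$, we have $\mathbb E_uZ=0$ and, by convexity, $\mathbb E_ue^{|Z|}\le2$. Hence $Y=(\mathbb E_uZ^4)^{1/4}\le C$, and for $\epsilon\le1/2$,

$$\mathbb E_ue^{\epsilon Z}\le1+\epsilon^2\,\mathbb E_u[Z^2e^{|Z|/2}]\le1+2\epsilon^2Y^2 .$$

Bernstein's inequality, applied conditionally on $u$, gives $\|Y\|_j\le\|Z\|_j\le C(\sqrt{j/q}+j/q)$ for $j\ge4$. Together with $Y\le C$, this yields $\|Y\|_j\le C\sqrt{j/q}$ for all $j\ge1$. Thus $\mathbb Ee^{2\epsilon^2qY^2}\le1+C\epsilon^2$ for small $\epsilon$, and

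$$1+\chi^2\le e^{Cns^2\tau^2}(1+C\epsilon^2).$$

This is close to one when $c$ is small.

### B.4 Levels $s\le c\,n^{-1/2}\min\{\tau^{-1},K\sqrt L/\log^2(eK)\}$

Bounded $K$ is covered by B.3, so we may assume that $K$ exceeds a large constant depending on $\kappa$ and $\delta$. We may also assume $s\le1/10$. Set

$$
r=1,\qquad q=\lfloor(K-1)/2\rfloor,\qquad k=\lceil2\log_2q\rceil,\qquad b=8\kappa,\qquad\zeta=(2bk)^{-2}.
$$

*Step 1: moment matching.* Consider polynomials of degree at most $k$, with the supremum norm on $[\zeta,1]$. By Markov's polynomial inequality, the functional $P\mapsto P(\zeta)-P(b\zeta)$ has norm at most $4k^2b\zeta=1/b$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\varsigma_+-\varsigma_-$ on $[\zeta,1]$ of total variation at most $1/b$.

The measures $\delta_\zeta+\varsigma_-$ and $\delta_{b\zeta}+\varsigma_+$ therefore have equal moments of orders $0,\ldots,k$. Multiply each by $\zeta^2/(2x^2)$, and complete it to a probability measure by an atom at zero. The resulting laws $\nu_1$ and $\nu_0$ on $[0,1]$ have equal moments of orders $2,\ldots,k$, and

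$$
\int x\,d\nu_1\in[\zeta/2,\zeta],\qquad\int x\,d\nu_0\le\zeta/b .
$$

*Step 2: the priors.* Put $\bar\alpha=4s/(q\zeta)$, which is at most $s$ for large $K$. Draw $\xi_1,\ldots,\xi_q$ independently, from $\nu_0$ under the null and from $\nu_1$ under the alternative. With $\alpha_i=\bar\alpha\xi_i$, let

$$
G=\Big(1-\sum_i\alpha_i\Big)\delta_0+\sum_i\frac{\alpha_i}2(\delta_{u_i}+\delta_{-u_i})
$$

if $\sum_i\alpha_i\le1$, and let $G=\delta_0$ otherwise. In the first case, $S(G)=\sum_i\alpha_i$ and $F_G=1+\sum_i\alpha_i\varphi_{u_i}$.

The mean of $\sum_i\alpha_i$ is at most $s/(2\kappa)$ under the null and lies in $[2s,4s]$ under the alternative. Whichever of the two laws each $\xi_i$ follows, Hoeffding's inequality bounds the probability of a deviation larger than $s/(2\kappa)$ by

$$\epsilon_q=2\exp\{-q\zeta^2/(32\kappa^2)\}.$$

Note that $q\epsilon_q\to0$ as $q\to\infty$. In particular, each prior satisfies its hypothesis with probability at least $1-\epsilon_q$.

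*Step 3: changing one weight at a time.* We pass from one prior to the other in $q$ steps, changing the law of $\xi_i$ at step $i$. Condition on all $(\xi_l,u_l)$ with $l\ne i$. Outside an event of probability $\epsilon_q$, we have $\sum_{l\ne i}\alpha_l\le5s\le1/2$.

Since $\varphi_u\ge-1$, the process is then the superposition of independent Poisson processes with intensities

$$
n\big(\tfrac12+\alpha_i\varphi_{u_i}\big)\mu\qquad\text{and}\qquad n\Big(\tfrac12+\sum_{l\ne i}\alpha_l\varphi_{u_l}\Big)\mu .
$$

Only the first is affected by the change. The step therefore costs at most $\epsilon_q+d_1$ in total variation, where $d_1$ is the distance between the two mixtures of the first process.

Let $\Delta_j$ be the difference between the $j$th moments of $\nu_1$ and $\nu_0$. Apply Cauchy–Schwarz and (B.1) with $\nu=n\mu/2$, and expand the exponential. Using (B.2), we obtain

$$
4d_1^2\le\sum_{j\ge1}\frac{(2n\bar\alpha^2)^j}{j!}\,\Delta_j^2\;\mathbb E\psi_1(t)^j
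\le Cn\bar\alpha^2\zeta^2\tau^2+\sum_{j>k}\big\{Cn\bar\alpha^2(\tau^2+1/L)\big\}^j .
$$

We have $n\bar\alpha^2\tau^2\le ns^2\tau^2$ and $n\bar\alpha^2/L\le C_\kappa\, ns^2\log^4(eK)/(K^2L)$. For small $c$, the last sum is thus at most $4^{-k}\le q^{-4}$. Summing over the $q$ steps bounds the total variation by

$$q\epsilon_q+C\sqrt n\,s\tau+1/q,$$

which can be made arbitrarily small.

Sections B.2 and B.4 treat the two terms of $\rho_K$. Their sum is at most twice the larger one, and $n=C_\delta N$, so Theorem 4 follows. $\square$

## C Proofs of the results in Section 4

### C.1 Proof of Theorem 5

The null priors in B.2 and B.3 are exactly pure, which proves the lower bound.

For the upper bound, Theorem 2 covers the term involving $\tau^{-1}$. This suffices when $K>L/4$ and $\tau\ge1/L$, since then $\tau^{-1}\le2\sqrt{KL}$. It remains to treat $K\le L/4$ and $s\ge C_\delta\sqrt{KL/n}$.

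Take $\widehat\theta$ from (A.5), and let $\phi(x)=1_Ie^{-\widehat\theta^\top x}(xx^\top-\|x\|^2\mathrm{Id}/L)$. By (A.4), $\Theta=E_G\phi$ is the traceless part of

$$\Sigma=\int\omega_{\widehat\theta}(\theta)\,(\theta-\widehat\theta)(\theta-\widehat\theta)^\top dG.$$

This matrix has rank at most $K$, so

$$
\|\Theta\|_F^2\ge(\operatorname{tr}\Sigma)^2(1/K-1/L)\ge c_2S(G)^2/K .
$$

Under exact purity, (A.5) gives $\|\Theta\|_F=O_P(L/n)$. Lemma 8 estimates $\|\Theta\|_F^2$ from group 3 with error $O_P(\|\Theta\|_F/\sqrt n+L/n)$. Since $1\ge s^2/K\ge C_\delta^2L/n$, the test that rejects when this estimate exceeds $c_2s^2/(2K)$ has both error probabilities at most $\delta$. $\square$

### C.2 Proof of Proposition 6

Put $\theta=\theta_0+\sqrt r\,u$. Give $u$ the law whose density with respect to the uniform measure on the unit sphere is proportional to $\sum_je^{\theta^\top x_j}$. This factor cancels the softmax denominator, and

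$$
\pi(x_j)\ \propto\ A_{\theta_0}(x_j)\,\Phi(rw_j).
$$

On $[0,B]$ we have $\Phi\ge1$ and $\Phi'\le e^{B/2}$. The bound on $\chi^2$ follows.

The law of $u$ is a mixture of laws with densities proportional to $e^{y^\top u}$, where $y=\sqrt r\,x_j$. Each has mean $\nabla_y\log\Phi(\|y\|^2/L)$, whose norm is at most $\|y\|/L\le\sqrt{B/L}$. Hence

$$S(G)=r(1-\|\mathbb Eu\|^2)\ge r(1-B/L).$$

Finally, the pairs $(A_\theta,u)$ form a compact subset of an affine space of dimension $p-1+L$. By Carathéodory's theorem, a measure on at most $p+L$ of them has the same $\pi$ and the same $\mathbb Eu$, and therefore the same $S(G)$. $\square$
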